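# Hardness of Learning Symmetric Juntas without a Decryption Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi's LWE-hard junta adds a few hidden input words and rounds the sum. Its examples keep that sum away from the rounding boundary. We ask whether a junta of this form needs such a margin in order to be hard. It does not, provided that the sum is squared before it is rounded.

Under Vardi's assumption excluding $2^{o(n)}$-time LWE distinguishers, we prove that symmetric $\kappa$-juntas over an alphabet of size $\operatorname{poly}(\kappa)$ cannot be learned from uniform, noise-free examples in time $N^{o(\kappa/\log\log N)}$. This holds for improper learners and for $\omega(\log\log N)\le\kappa\le(\log N)^c$. Over the binary alphabet, the same problem is solvable in time $N^{O(\kappa^{0.525})}$.

The proof rests on an exact conversion of one LWE sample into one uniform example labeled by a rounded squared inner product. Consequently, learning with *squared* rounding is as hard as LWE with polynomial prime modulus, with no bound on the number of samples and no loss in advantage.

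## 1 Introduction

Symmetric juntas are a well-studied case in which learning beats exhaustive search by an unbounded factor in the exponent. Under the uniform distribution on $\{0,1\}^N$, the known algorithms for general $\kappa$-juntas take time $N^{\Theta(\kappa)}$ [MOS04]. For symmetric ones, [KLMMV09] obtained $N^{O(\kappa/\log\kappa)}$, and [ST14] improved this to $N^{O(\kappa^{0.525})}$.

[Var26] recently derived distribution-free lower bounds for juntas from learning with errors (LWE). The hard target is Regev's decryption function [Reg09], re-encoded so that it reads a few short words. Up to the sign of one word, it depends only on their modular sum. It is therefore a symmetric junta over a small alphabet. Its example distribution, however, is tailored to the target: the hidden sum always lies near one of two centers, so errors never change the label.

Where does the hardness come from? The algorithms above suggest that a function of a sum might become easy once the gap between the centers is filled in. We ask:

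> Can a junta that sees only the sum of its words be hard when the words are independent and uniform?

We show that it can, with the exponent of [Var26] and under the same assumption.

**Removing the margin.** For a prime $p$, we replace the nearest-center rule by
$$g_p(z)=\left\lfloor \frac{2\,(z^2\bmod p)}{p}\right\rfloor .$$
For any known error distribution on $[-L,L]$ and $p\ge\operatorname{poly}(L)$, we construct a random affine map $e\mapsto z+de$ with two properties. The value $g_p(z+de)$ never depends on $e$, and the residue $z+de$ is exactly uniform (Theorem 3.1). Thus decryption tolerates errors although no residue is left unused.

**Quantitative lower bounds and comparison with upper bounds.** Let $p=\operatorname{poly}(\kappa)$. If LWE has no $2^{o(n)}$-time distinguisher, then the functions $g_p(\sum_{i\in S}x_i)$ with $|S|=\kappa$ cannot be learned under the uniform distribution on $\mathbb Z_p^N$ in time
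$$N^{o(\kappa/\log\log N)}$$
(Theorem 3.2). For $\kappa=(\log N)^c$ the exponent is $\kappa^{1-o(1)}$. Hence the bound of [ST14] does not extend to words of $O(\log\kappa)$ bits.

**Implications under polynomial LWE.** Ordinary rounding of an inner product gives the learning with rounding (LWR) problem of [BPR12]. The standard reductions from LWE require a modulus that grows with the number of samples [BPR12, AKPW13, BGMRR16], and [NR23] prove a barrier for a class of reductions with polynomial modulus. For squared rounding we give a sample-by-sample reduction with polynomial modulus and zero statistical error (Theorem 3.4). It follows that a single weighted symmetric gate is hard to learn on the uniform Boolean cube (Corollary 3.5). Such a gate is computed by a one-hidden-layer network, a class that [DV21] showed hard on the uniform cube using local pseudorandom generators.

Other deterministic constructions from lattices are known. [Mon18] uses a nonstandard variant of LWR with lattice rounding, and [Kim20] chains several rounded samples. [DJK26] construct pseudorandom functions in $\mathsf{NC}^1$ from LWE. [Qia26] obtains $\mathsf{TC}^0$ pseudorandomness, and a hard noise-free learning problem on a uniform grid, from worst-case lattice problems. Our contribution concerns the form of the target, one explicit scalar rule applied to one linear form, and the exactness of the conversion. Both are needed for symmetric juntas, where the number of examples far exceeds the size of the truth table.

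**Organization.** Section 2 gives the assumptions and the learning model. Sections 3 and 4 present the results and the ideas behind them, and Section 5 lists open questions. All proofs are in Appendices A and B.

## 2 Preliminaries

**Notation.** Logarithms are base two. For $z\in\mathbb Z_p$, let $\operatorname{sq}(z)\in\{0,\dots,p-1\}$ be the representative of $z^2$. For $B\ge2$, put
$$g_{p,B}(z)=\lfloor B\operatorname{sq}(z)/p\rfloor,\qquad g_p=g_{p,2}.$$
Algorithms may sample from explicitly given rational distributions. Simulating this with fair coins adds an exponentially small error at polynomial cost.

### 2.1 LWE and our assumptions

An *LWE sample* with modulus $q$, secret $s\in\mathbb Z_q^n$ and error law $\nu$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e\sim\nu$. A *distinguisher* tells samples with a common uniform secret from uniform pairs, with advantage above $1/10$ for all large $n$.

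As in [Var26], let $\chi_n(z)\propto\exp(-\pi z^2/(C^2n))$ on $\mathbb Z$, for a large constant $C$, and set
$$q=n^2,\qquad M=(n+1)\lceil\log q\rceil+2n.$$
The proof of [Var26, Lemma A.1] shows that $\mathbb E\exp(\pi e^2/(2C^2n))\le4$ for $e\sim\chi_n$. Therefore
$$\Pr[|e|>t]\le4\exp\bigl(-\pi t^2/(2C^2n)\bigr).\tag{1}$$

**Assumption 2.1.** LWE with modulus $q$, error $\chi_n$ and $M$ samples has no $2^{o(n)}$-time distinguisher.

**Assumption 2.2.** For a fixed rational $\beta\in(1/2,1)$, the same problem has no $2^{O(n^\beta)}$-time distinguisher.

**Assumption 2.3.** LWE with error $\chi_n$, modulo the least prime $p\ge n^{101}$, has no polynomial-time distinguisher, however many samples it requests.

The first two assumptions are exactly those of [Var26]. The third follows from the quantum polynomial-time hardness of approximating worst-case lattice problems within polynomial factors [Reg09; Pei16, Theorem 4.2.4].

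### 2.2 PAC learning

A class is *learnable under $\mathcal D$ in time $T$* if the following holds for every target $f$ in the class. Given examples $(x,f(x))$ with $x\sim\mathcal D$, the learner outputs, with probability at least $9/10$, a hypothesis of error at most $1/10$. The hypothesis may lie outside the class. The bound $T$ covers training and one evaluation, whatever examples are supplied.

## 3 Results

### 3.1 Decryption without a margin

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds. Let $L\ge1$ and $B\ge2$ be integers, let $p\ge C_0(BL)^{100}$ be prime, and let $\nu$ be any distribution on $\{-L,\dots,L\}$. Then there is a distribution $\lambda$ on pairs $(z,d)\in\mathbb Z_p\times\mathbb Z_p^*$ such that:*

1. *$g_{p,B}(z+de)=g_{p,B}(z)$ for every $(z,d)$ in its support and every integer $|e|\le L$;*
2. *if $(z,d)\sim\lambda$ and $e\sim\nu$ are independent, then $z+de$ is exactly uniform on $\mathbb Z_p$.*

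*For rational $\nu$, such a $\lambda$ can be computed in time polynomial in $p$ and the bit length of $\nu$.*

### 3.2 Symmetric juntas

For $k\ge2$, let $p_k$ be the least prime that is at least $k^{101}$. Let $\mathcal J_{N,k}$ be the class of functions
$$f_S(x)=g_{p_k}\Bigl(\sum_{i\in S}x_i\Bigr),\qquad x\in\mathbb Z_{p_k}^N,\quad S\subseteq[N],\ |S|=k.$$

**Theorem 3.2.** *Under the uniform distribution, the following hold.*

1. *Suppose Assumption 2.1 holds. Let $\kappa(N)$ be computable in time $\operatorname{poly}(N)$, with $\kappa(N)=\omega(\log\log N)$, $\kappa(N)\le(\log N)^{1/250}$ for large $N$, and $\kappa(N+1)=O(\kappa(N))$. Then $\mathcal J_{N,\kappa(N)}$ is not learnable in time $N^{o(\kappa(N)/\log\log N)}$. In particular, it is not learnable in polynomial time.*
2. *Suppose Assumption 2.2 holds for some $\beta>250/251$, and let $\kappa(N)=\lfloor(\log N)^{1/250}\rfloor$. Then $\mathcal J_{N,\kappa(N)}$ is not learnable in polynomial time.*

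**Comparison with the upper bound.** Trying every set $S$ takes time $N^{\kappa+O(1)}$, so part 1 is tight up to a factor $\log\log N$ in the exponent. The target reads $K=\Theta(\kappa\log\kappa)$ bits. In those terms our exponent is $K/(\log K\log\log N)$, the one that [Var26] obtains with a target-dependent distribution.

Writing the words in unary gives a Boolean statement.

**Corollary 3.3.** *Under Assumption 2.1, Boolean symmetric $(\log\log N)^{O(1)}$-juntas are not polynomial-time learnable under one explicit sequence of distributions that does not depend on the target.*

### 3.3 A single inner product

**Theorem 3.4.** *Let $p,B,\nu$ be as in Theorem 3.1, with $\nu$ rational. There is a randomized map, running in time polynomial in $n$, $p$ and the bit length of $\nu$, with the following properties.*

1. *For every $s$, it sends an LWE sample with modulus $p$, secret $s$ and error law $\nu$ to $(x,g_{p,B}(\langle x,(s,1)\rangle))$, where $x$ is uniform in $\mathbb Z_p^{n+1}$.*
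2. *It sends a uniform pair to $(x,g_{p,B}(y))$, where $x$ and $y$ are independent and uniform.*

*Hence any distinguisher for squared rounding with a uniform nonzero secret gives an LWE distinguisher with the same advantage and the same number of samples.*

**Corollary 3.5.** *Under Assumption 2.3, the functions $x\mapsto g_p(\langle w,x\rangle)$ with $w\in\{0,\dots,p-1\}^N$ are not learnable under the uniform distribution on $\{0,1\}^N$ in time $\operatorname{poly}(N,p)$. Consequently, neither are polynomial-size one-hidden-layer threshold networks whose hidden units share one weight vector.*

## 4 Proof overview

**1. Changing the residue by a hidden affine map.** An LWE sample is a ciphertext whose decryption residue is a small error $e$. Without the key, we can scale and shift the ciphertext so that its residue becomes $z+de$. If the decision rule is constant on the progression $\{z+de:|e|\le L\}$, we know the label. So we need to write the uniform distribution as a mixture of such progressions, each weighted by $\nu$. Random scaling plays the role here that it plays for quadratic residues in [GM84].

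**2. Why the nearest-center rule fails.** Suppose that three consecutive terms of a progression modulo $p$ lie in an interval of diameter below $p/2$. Then they form a progression of integers, so the middle term is not an endpoint of the interval. An endpoint can therefore be reached only when $e=\pm L$. Uniformity then forces $1/p\le\nu(L)+\nu(-L)$, which fails for polynomial $p$ when the tails of $\nu$ are negligible.

**3. Squaring bends the progression.** We have
$$(z+de)^2=z^2+e\,(2zd)+e^2\,(d^2).\tag{2}$$
For $z\ne0$ and random $d$, the residues $d^2$ and $2zd$ are nearly independent. We can make both small, with the first dominating. The squares then lie on a parabola that touches $z^2$ at the most likely error and otherwise stays on one side of it. Even a boundary point can now be reached with substantial probability.

**4. Making the mixture exact.** An error of $1/\operatorname{poly}(p)$ would be visible to the learner, so we use linear programming duality. If no exact mixture exists, some function $h$ has negative mean but a nonnegative average on every allowed progression. Wide parabolas show that $h$ is bounded below. Narrow parabolas then show that $h$ has no heavy peaks, and that it has almost zero sum whenever $z^2$ ranges over a progression with small step. The average over wide parabolas splits into such sums and an operator of tiny norm. This forces $h=0$.

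**5. From LWE to a sum of few uniform words.** We replace the tables of [Var26] by noisy inner products with random vectors, as in the sparse-secret reduction of [GVV22] (see also [GKPV10]). We then round each word to $\mathbb Z_p$, which leaves an error of size $O(\kappa)$ in the sum. Theorem 3.1 removes that error.

**6. Knowing the error law.** Assumption 2.1 supplies only $M$ samples. Regev encryption generates more, but their error law depends on the unknown original errors. It depends only on their histogram, and there are $2^{\tilde O(\sqrt n)}$ likely histograms. We try them all.

## 5 Discussion

The empty margin in the distribution of [Var26] is not the source of hardness. A function of one sum stays hard without it, once the decision rule is curved.

Our argument does not prove hardness of ordinary LWR, and our uniform juntas use a growing prime alphabet. How small can that alphabet be? Do symmetric juntas already require time $N^{\kappa^{1-o(1)}}$ over some fixed alphabet? We have also made no attempt to optimize the exponent $100$. Reducing it would widen the ranges of $\kappa$ and $\beta$ in Theorem 3.2.

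## Appendix A. Proofs

Sections A.1–A.3 prove Theorem 3.1 and use no computational assumption. Sections A.4–A.6 prove Theorem 3.2.

### A.1 Equidistribution

Expectations and norms of functions on $\mathbb Z_p$ refer to the uniform probability measure. Put
$$\omega=\exp(2\pi i/p),\qquad \widehat f(a)=\mathbb E_xf(x)\omega^{-ax},\qquad\gamma=p^{-1/2}\log^2p.$$
If $U\subseteq\mathbb Z_p$ is an arithmetic progression and $p\ge128$, summing geometric series gives
$$\sum_a|\widehat{1_U}(a)|\le1+\sum_{j=1}^{(p-1)/2}\frac1j\le\log p.\tag{3}$$

**Lemma A.1.** *Let $p\ge128$ be prime. For progressions $U,V\subseteq\mathbb Z_p$, every $y\ne0$ and every $e$,*
$$\Bigl|\Pr_d\bigl[d^2\in U,\ 2(y-ed)d\in V\bigr]-\frac{|U||V|}{p^2}\Bigr|\le\gamma.$$

*Proof.* Expand both indicators in characters. For $(a,b)\ne(0,0)$, the phase $(a-2eb)d^2+2byd$ is a nonconstant polynomial in $d$ of degree at most two. By the Gauss sum bound, the corresponding average has modulus at most $p^{-1/2}$. Now apply (3). ∎

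Taking $V=\mathbb Z_p$ shows that each value of $g_p$ has probability $1/2+o(1)$ as $p\to\infty$.

### A.2 An exact mixture for one level set

Write $\nu_e=\nu(e)$, and let $\nu_{z,d}$ be the law of $z+de$ for $e\sim\nu$.

**Lemma A.2.** *Let $L,B\ge2$, and let $p\ge C_1(BL)^{100}$ be prime, where $C_1$ is a large absolute constant. Let $\nu$ be supported on $\{-L,\dots,L\}$, with $\nu_0\ge1/(3L)$. Let $I\subseteq\{0,\dots,p-1\}$ be an interval with $|I|\ge p/(2B)$, and put $\Omega=\{z:\operatorname{sq}(z)\in I\}$. Call $(z,d)$ admissible if $d\ne0$ and $z+de\in\Omega$ for all $|e|\le L$. Then $1_\Omega$ is a nonnegative linear combination of the laws $\nu_{z,d}$ with $(z,d)$ admissible.*

*Proof.* Suppose not. By Farkas' lemma, there is $h:\mathbb Z_p\to\mathbb R$, vanishing outside $\Omega$, such that $\mathbb E|h|=1$, $\mathbb Eh<0$, and
$$\sum_e\nu_e\,h(z+de)\ge0\quad\text{for every admissible }(z,d).\tag{4}$$
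Set
$$R=\Bigl\lfloor\frac{|I|}{6L^2}\Bigr\rfloor,\qquad\theta=\frac Rp,\qquad\Gamma=\frac2{\theta^2},\qquad\delta=3\Gamma L^4p^{-1/7}.$$
For large $C_1$ we have $\theta\ge1/(24BL^2)$. Hence $\Gamma\le1152B^2L^4$, $\gamma\le\theta^2/2$, and $3L\Gamma\le p^{1/6}$.

**Wide parabolas bound $h$ from below.** Let $U=\{R,\dots,2R-1\}$ and $V=\{0,\dots,R-1\}$. For $u\in U$, $v\in V$ and $|e|\le L$,
$$0\le e^2u+ev\le3L^2R-1\le|I|/2-1.$$
For $z\in\Omega$, choose $\sigma_z\in\{\pm1\}$ pointing from $\operatorname{sq}(z)$ toward a farthest endpoint of $I$. Then
$$\operatorname{sq}(z)+\sigma_z(e^2u+ev)\in I.\tag{5}$$
By (2), the pair $(z,d)$ is admissible for every $d$ in
$$D_z=\{d:\ \sigma_zd^2\in U,\ 2\sigma_zzd\in V\}.$$
Let $\mu_z=|D_z|/p$. Lemma A.1 gives $\mu_z\ge\theta^2-\gamma$ for $z\ne0$. For $z=0$ the second condition is automatic, so $\mu_0\ge\theta-\gamma$. In both cases $\mu_z\ge1/\Gamma$.

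For $z\in\Omega$, define
$$\mathsf K(z,y)=\frac1{\mu_z}\sum_{e\ne0}\nu_e\,1[(y-z)/e\in D_z].$$
All our kernels vanish for $z\notin\Omega$ and act by $(\mathsf Kf)(z)=\mathbb E_y\mathsf K(z,y)f(y)$. We have $0\le\mathsf K\le\Gamma$. Averaging (4) over $d\in D_z$ yields
$$\nu_0h+\mathsf Kh\ge0,\qquad\text{and so}\qquad h\ge-3L\Gamma.\tag{6}$$

**Narrow parabolas control sums of $h$.** Let $Q\subseteq I$ be a progression of integers with step $\tau\le L$. Let $X\subseteq\mathbb Z_p$ satisfy $|X|\le p^{5/6}$, and put $Y=\{y\notin X:\operatorname{sq}(y)\in Q\}$. We claim that
$$\mathbb E[h1_Y]\ge-\delta.\tag{7}$$

Set
$$r=\lfloor p^{5/6}\rfloor,\qquad W=2L^3r,\qquad P=\{\tau,2\tau,\dots,r\tau\},\qquad\gamma'=(p/r)^2\gamma.$$
Then $\gamma'\le4p^{-1/6}\log^2p\le1$. Let $Q^\circ$ consist of the elements of $Q$ at distance at least $W$ from both of its ends, and define
$$\mathcal F=\{(z,d):\ \operatorname{sq}(z)\in Q^\circ,\ d^2\in P,\ 2zd\in P\}.$$
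For these pairs and $|e|\le L$, the displacement in (2) is a multiple of $\tau$ of absolute value below $W$. So $\operatorname{sq}(z+de)$ belongs to $Q$ and is not its least element. In particular, the pairs are admissible and $z+de\ne0$.

Lemma A.1 gives two counts.

- For each $y$ and each $|e|\le L$, at most $(1+\gamma')r^2/p$ pairs in $\mathcal F$ satisfy $z+de=y$.
- Each $z$ with $\operatorname{sq}(z)\in Q^\circ$ belongs to at least $(1-\gamma')r^2/p$ pairs. There are at least $|Y|-4W$ such $z$, since $|Q\setminus Q^\circ|\le2W$ and a residue has at most two square roots.

Obtain $\mathcal F'$ by deleting every pair for which $z+de\in X$ for some $|e|\le L$. By the first count, at most $6L|X|r^2/p$ pairs are deleted. Let
$$\Psi=\frac p{r^2}\sum_{(z,d)\in\mathcal F'}\nu_{z,d}.$$
Then $0\le\Psi\le(1+\gamma')1_Y$, and $\mathbb E[h\Psi]\ge0$ by (4). Moreover,
$$\mathbb E\Psi=\frac{|\mathcal F'|}{r^2}\ge(1-\gamma')\frac{|Y|}p-\frac{4W}p-6Lp^{-1/6}.$$
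The nonnegative function $\Delta=(1+\gamma')1_Y-\Psi$ therefore satisfies
$$\mathbb E\Delta\le2\gamma'+(8L^3+6L)p^{-1/6}\le L^3p^{-1/7}.$$
Using (6), we get
$$(1+\gamma')\mathbb E[h1_Y]=\mathbb E[h\Psi]+\mathbb E[h\Delta]\ge-\delta,$$
which proves (7).

We draw two consequences. First, $I\setminus Q$ is a disjoint union of at most $\tau+1$ progressions with step $\tau$. Apply (7) with $X=\varnothing$ to these and to $Q$. Since $\mathbb Eh<0$,
$$\bigl|\mathbb E_y\,h(y)1[\operatorname{sq}(y)\in Q]\bigr|\le2L\delta.\tag{8}$$
Second, from now on let $X=\{y:h(y)>p^{1/6}\}$. Markov's inequality gives $|X|\le p^{5/6}$. Applying (7) with $Q=I$, and again using $\mathbb Eh<0$, gives $\mathbb E[h1_X]\le\delta$. Together with (6),
$$\|h1_X\|_1\le\delta,\qquad\|h-h1_X\|_\infty\le p^{1/6}.\tag{9}$$

**Splitting the kernel.** Fix $e\ne0$ and put $d=(y-z)/e$. Then
$$1[d\in D_z]=\sum_{a,b}\widehat{1_U}(a)\widehat{1_V}(b)\,\omega^{\sigma_z(ad^2+2bzd)}.$$
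As a quadratic form in $(y,z)$, the expression $ad^2+2bzd$ has $yz$-coefficient $2(be-a)/e^2$. Write $\mathsf K=\mathsf K_0+\mathsf K_1$, where $\mathsf K_0$ collects the terms with $a=be$.

For those terms, $(a,b)=(ce^2,ce)$ for some $c$, and the form equals $c(y^2-z^2)$. Summing over $c$ gives
$$\frac1p\,\#\{(u,v)\in U\times V:\ y^2=z^2+\sigma_z(e^2u+ev)\}.$$
By (5), the set
$$Q_{z,e,u}=\{\operatorname{sq}(z)+\sigma_z(e^2u+ev):v\in V\}$$
is a progression in $I$ with step $|e|$. Thus
$$\mathsf K_0(z,y)=\frac1{p\mu_z}\sum_{e\ne0}\nu_e\sum_{u\in U}1[\operatorname{sq}(y)\in Q_{z,e,u}].$$
It follows that $0\le\mathsf K_0\le\Gamma$, and (8) gives $\|\mathsf K_0h\|_\infty\le2L\Gamma\delta$. It also follows that $|\mathsf K_1|\le\Gamma$.

Now split each term of $\mathsf K_1$ according to the two values of $\sigma_z$. Apart from its coefficient $\nu_e\widehat{1_U}(a)\widehat{1_V}(b)$, each resulting term has the form
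$$\phi(z)\,\omega^{cyz}\,\psi(y),\qquad c\ne0,\quad|\phi|\le\Gamma,\quad|\psi|=1.$$
By Parseval's identity, such a kernel has $L^2$ operator norm at most $\Gamma/\sqrt p$. Summing with (3) gives $\|\mathsf K_1\|_{2\to2}\le2\Gamma\gamma$.

Apply the pointwise bound on $\mathsf K_1$ to $h1_X$, and the operator bound to $h-h1_X$. By (9),
$$\|\mathsf K_1h\|_1\le\Gamma\delta+2\Gamma\gamma p^{1/6}\le2\Gamma\delta.$$

**The contradiction.** We have shown that $\|\mathsf Kh\|_1\le4L\Gamma\delta$. The negative part $h^-=\max(-h,0)$ has mean above $1/2$, and (6) gives $\nu_0h^-\le|\mathsf Kh|$. Hence
$$\frac1{6L}\le4L\Gamma\delta,\qquad\text{that is,}\qquad p^{1/7}\le72\,\Gamma^2L^6.$$
This gives $p=O(B^{28}L^{98})$, which is false when $C_1$ is large. ∎

### A.3 Proof of Theorem 3.1

Let $e^*$ be a most likely value of $\nu$. Apply Lemma A.2 to the law of $e-e^*$, with $2L$ in place of $L$, and to each level set of $g_{p,B}$. The corresponding intervals have size at least $\lfloor p/B\rfloor\ge p/(2B)$.

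Add the resulting combinations, divide by $p$, and replace each pair $(z,d)$ by $(z-de^*,d)$. This gives a distribution with property 2. Property 1 holds because $|e-e^*|\le2L$ whenever $|e|\le L$.

To compute $\lambda$, list the pairs satisfying property 1. Property 2 is then a feasible linear program with $p$ equations and at most $p^2$ nonnegative variables. ∎

### A.4 From noisy sums to uniform examples

Throughout Sections A.4 and A.5, $n$ and $k$ are sufficiently large, $p=p_k\le2k^{101}$, and
$$k\le n^{1/250},\qquad k\log N\ge5n\log n.\tag{10}$$
Use $k$ blocks of $N_0=\lfloor N/k\rfloor$ coordinates, indexed by $(j,i)$. Any remaining coordinates of an example are filled with fresh uniform words. Let $\zeta$ be an explicitly given rational distribution, of bit length $\operatorname{poly}(n)$, on integers of absolute value at most $M\sqrt n\log n$.

We consider two distributions on $m$ *rows* $(x,b)\in\mathbb Z_q^{kN_0}\times\mathbb Z_q$. Under $\mathcal U$, all entries are independent and uniform. Under $\mathcal P_\zeta$, choose $S\in[N_0]^k$ uniformly, once for all rows. Each row then has uniform $x$ and
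$$b=\sum_{j=1}^k(x_{j,S_j}-e_j)+e_0,$$
with fresh independent errors $e_0,\dots,e_k\sim\zeta$. We call the coordinates $(j,S_j)$ *selected*.

**Lemma A.3.** *Suppose $\mathcal J_{N,k}$ is learnable under the uniform distribution in time $T$, and let $m=T+1$. Given $\zeta$, a test running in time $\operatorname{poly}(n,N,T)$ accepts $\mathcal P_\zeta$ with probability at least $0.81$, and $\mathcal U$ with probability at most $0.51$.*

*Proof.* **Changing the modulus.** Replace each entry $v\in\{0,\dots,q-1\}$ by
$$v'=\lfloor(pv+u)/q\rfloor,$$
with a fresh uniform $u\in\{0,\dots,p-1\}$. This sends uniform entries to uniform elements of $\mathbb Z_p$, and $|v'-pv/q|<1$.

Under $\mathcal P_\zeta$, the residue $\eta=b'-\sum_jx'_{j,S_j}\bmod p$ has a representative of absolute value at most
$$k+1+\frac pq(k+1)M\sqrt n\log n\le k+2.$$
The inequality uses $p(k+1)=O(n^{0.408})$.

The law $\nu$ of $\eta$ does not depend on $S$. It can be computed exactly in time $\operatorname{poly}(n)$: convolve $k$ copies of the law of $(x_{j,S_j}-e_j,\,x'_{j,S_j})$ on $\mathbb Z_q\times\mathbb Z_p$, then account for $e_0$ and the rounding of $b$. Since $p\ge C_0(2(k+2))^{100}$, Theorem 3.1 provides $\lambda$ for $\nu$ and $B=2$.

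**Producing an example.** For each row, draw $(z,d)\sim\lambda$. Draw $r_1,\dots,r_k\in\mathbb Z_p$ uniformly subject to $\sum_jr_j=z+db'$. Output
$$\tilde x_{j,i}=r_j-d\,x'_{j,i},\qquad\tilde y=g_p(z).$$

Under $\mathcal P_\zeta$, the selected words sum to $z+d\eta$. This sum is uniform, and its $g_p$-value is $\tilde y$. The shifts $r_j$ make the selected words uniform subject to their sum. The other words are uniform and independent of them. We therefore obtain independent uniform examples for one fixed member of $\mathcal J_{N,k}$.

Under $\mathcal U$, the vector $x'$ is uniform and independent of $(z,d,r)$. So $\tilde x$ is independent of $\tilde y$.

**Testing.** Train the learner on the first $T$ examples, and accept if it predicts the last label. The acceptance probabilities are at least $0.9^2$ and at most $1/2+o(1)$, respectively. ∎

### A.5 From learning to LWE distinguishing

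We use the following standard form of the leftover hash lemma.

**Lemma A.4.** *Let $\rho$ be uniform on $\Lambda\subseteq\{0,1\}^{M'}$, and let $\psi:\Lambda\to\mathcal Y$. Let $A\in\mathbb Z_q^{M'\times n'}$ and $u\in\mathbb Z_q^{n'}$ be uniform, with $\rho,A,u$ independent. Then*
$$\mathbb E_A\operatorname{TV}\bigl((A^\top\rho,\psi(\rho)),(u,\psi(\rho))\bigr)\le\tfrac12\sqrt{q^{n'}|\mathcal Y|/|\Lambda|}.$$

*Proof.* The difference of two distinct binary vectors has an entry $\pm1$. Their images under $A^\top$ therefore agree with probability $q^{-n'}$. Expanding the squared Euclidean distance between the two probability vectors shows that its expectation is at most $1/|\Lambda|$. Apply Cauchy–Schwarz. ∎

**Lemma A.5.** *Under the hypothesis of Lemma A.3, there is an algorithm $\mathcal R_\zeta$ that reads at most $N+1$ samples and runs in time $\operatorname{poly}(n,N,T)$. Its acceptance probability on LWE samples with modulus $q$, error $\zeta$ and uniform secret exceeds that on uniform pairs by at least $1/(8m)$.*

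*Proof.* Given vectors $a_{j,i}$ and $t$ in $\mathbb Z_q^{n+k}$, a *structured row* is
$$x_{j,i}=\langle a_{j,i},u\rangle+e_{j,i},\qquad b=\langle t,u\rangle+e_0,$$
with a fresh uniform $u$ and independent errors from $\zeta$. For $0\le l\le m$, define two hybrids.

- In $H_l$, choose $S$ uniformly. Let $a_{j,S_j}$ be the $(n+j)$-th unit vector, let the other $a_{j,i}$ be uniform, and put $t=\sum_ja_{j,S_j}$. The first $l$ rows are structured, and the rest are drawn as in $\mathcal P_\zeta$ with this $S$.
- In $H'_l$, all $a_{j,i}$ and $t$ are independent and uniform. The first $l$ rows are structured, and the rest are uniform.

Only the rows are output. Thus $H_0=\mathcal P_\zeta$ and $H'_0=\mathcal U$.

**The two chains meet.** In $H_m$, apply one uniform invertible matrix to all the vectors. This leaves the law of the rows unchanged. The selected vectors become a uniform $k$-tuple that extends to a basis, and the others remain independent and uniform.

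A uniform $k$-tuple fails to extend to a basis only if it is dependent modulo some prime factor of $q$. This has probability at most $2^{-n}\log q$. Up to that error, all $a_{j,i}$ are uniform and independent of $S$.

Apply Lemma A.4 to the indicator vector of $S$, with constant $\psi$. Replacing $t$ by an independent uniform vector costs at most
$$\tfrac12\sqrt{q^{n+k}/N_0^k}\le2^{-n}.$$
Here (10) gives $k\log N_0\ge5n\log n-n$, while $(n+k)\log q\le4n\log n$. Hence $\operatorname{TV}(H_m,H'_m)=o(1)$.

**Embedding the challenge.** To simulate a step of the first chain, take a challenge pair $(a',v)$ for each unselected coordinate. Give that coordinate the vector $(a',a'')$, with $a''$ uniform in $\mathbb Z_q^k$. Choose one uniform $u''\in\mathbb Z_q^k$, and put $v+\langle a'',u''\rangle$ in that coordinate of row $l$.

Generate the selected entries and $b$ in row $l$ from $u''$, and generate all other rows directly. LWE samples give $H_l$, and uniform pairs give $H_{l-1}$. For the second chain, use a challenge pair for every coordinate and also for $b$. This gives $H'_l$ or $H'_{l-1}$.

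The algorithm $\mathcal R_\zeta$ chooses one of the $2m$ steps uniformly and runs the test of Lemma A.3. It reverses the verdict on the first chain. The gaps telescope, so its advantage is at least $(0.3-o(1))/(2m)\ge1/(8m)$. ∎

**Lemma A.6.** *Suppose in addition that $NT\le2^{n/4}$. Then LWE with modulus $q$, error $\chi_n$ and $M$ samples can be distinguished with advantage $1-o(1)$ in time*
$$2^{O(\sqrt n\log^2n)}\operatorname{poly}(N,T).$$

*Proof.* Let the input be $(A,b)$, where $b=As+e$ or $b$ is uniform. To supply one run of $\mathcal R_\zeta$, choose a fresh uniform $s'\in\mathbb Z_q^n$. Answer each request by
$$\bigl(A^\top\rho,\ \langle b,\rho\rangle+\langle A^\top\rho,s'\rangle\bigr),$$
with a fresh uniform $\rho\in\{0,1\}^M$. Let $\zeta_e$ be the law of $\langle e,\rho\rangle$.

In the LWE case, apply Lemma A.4 with $\psi(\rho)=\langle e,\rho\rangle\bmod q$. In the uniform case, apply it to the matrix $(A\mid b)$ with constant $\psi$. Both bounds are at most $2^{-n-1}$.

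By Markov's inequality, with probability $1-o(1)$ over the input, each answer is within distance $2^{-n/2}$ of an ideal sample. The ideal sample is an LWE sample with secret $s+s'$ and error $\zeta_e$ in the first case, and a uniform pair in the second. The error for a whole run is at most $(N+1)2^{-n/2}\le1/(64m)$.

By (1), $\|e\|_\infty\le\sqrt n\log n$ with probability $1-o(1)$. The law $\zeta_e$ depends only on the multiset of entries of $e$, and can be computed from it by convolution. There are at most
$$(M+1)^{2\sqrt n\log n+1}=2^{O(\sqrt n\log^2n)}$$
such multisets. Each gives a candidate $\zeta$ with the support bound required in Section A.4.

For every candidate, estimate the acceptance probability of $\mathcal R_\zeta$ on the samples above, and also on truly uniform pairs. With $O(nm^2)$ runs, each estimate is within $1/(64m)$ except with probability $2^{-n}$. So all estimates are accurate with probability $1-o(1)$. Accept if some candidate has an estimated gap above $4/(64m)$.

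On a uniform input, every estimated gap is at most $3/(64m)$. On an LWE input, the candidate $\zeta_e$ has an estimated gap of at least $5/(64m)$. ∎

### A.6 Proof of Theorem 3.2

**Part 1.** Given $n$, search for the least $N\ge2$ with $\kappa(N)\log N\ge5n\log n$. This takes time $\operatorname{poly}(n,N)$, and $N\to\infty$ with $n$. Minimality and $\kappa(N)=O(\kappa(N-1))$ give
$$\kappa(N)\log N=\Theta(n\log n).$$
Since $1\le\kappa(N)\le\log N$, it follows that $\log\log N=\Theta(\log n)$. Therefore
$$\frac{\kappa(N)\log N}{\log\log N}=\Theta(n).$$
The lower bound on $\kappa$ now gives $\log N=o(n)$, and the upper bound gives $\kappa(N)\le n^{1/250}$. So (10) holds with $k=\kappa(N)$.

A learner with $T=N^{o(\kappa(N)/\log\log N)}$ has $T=2^{o(n)}$. Lemma A.6 then gives a $2^{o(n)}$-time distinguisher, contradicting Assumption 2.1.

**Part 2.** Take $N=2^{\lfloor n^\beta\rfloor}$. Then $\kappa(N)\le n^{1/250}$ and $\kappa(N)\log N=\Theta(n^{251\beta/250})$, so (10) holds. For a polynomial-time learner, Lemma A.6 gives time $2^{O(n^\beta)}$, contradicting Assumption 2.2. ∎

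## Appendix B. Additional proofs

### B.1 Proof of Corollary 3.3

Take $\kappa=\lceil\log\log N\rceil^2$ and $p=p_\kappa$ in Theorem 3.2. Encode each word $v$ as $1^v0^{p-1-v}$. Uniform words give a fixed distribution on $N(p-1)$ bits. The target becomes a function of the Hamming weight of $\kappa(p-1)=(\log\log N)^{O(1)}$ of these bits. The encoding takes polynomial time, so a polynomial-time learner would contradict Theorem 3.2. ∎

### B.2 Proof of Theorem 3.4

On input $(a,b)$, draw $(z,d)\sim\lambda$ and output
$$x=(-da,\ db+z)\qquad\text{with label}\qquad g_{p,B}(z).$$
If $b=\langle a,s\rangle+e$, then $\langle x,(s,1)\rangle=z+de$. This residue is uniform and independent of the uniform vector $-da$. Hence $x$ is uniform, and the label is correct by Theorem 3.1.

If $(a,b)$ is uniform, then $x$ is uniform and independent of $(z,d)$. By Theorem 3.1, $g_{p,B}(z)$ has the same law as $g_{p,B}(y)$ for uniform $y$.

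Finally, multiplying all vectors $x$ by one uniform invertible matrix makes the secret a uniform nonzero vector. It leaves the second distribution unchanged. ∎

### B.3 Proof of Corollary 3.5

By (1), $\chi_n$ is within distance $2^{-\Omega(n)}$ of an efficiently computable rational distribution on $\{-n,\dots,n\}$. Apply Theorem 3.4 with $L=n$, $B=2$ and the modulus of Assumption 2.3. Write $\bar s=(s,1)$.

Following the binary encoding used in [BLMR13], put $r=\lceil\log p\rceil+n$. Replace each coordinate by a uniform $r$-bit integer congruent to it modulo $p$. A uniform residue gives a string within distance $p2^{-r}\le2^{-n}$ of uniform. With $w_{i,j}=2^j\bar s_i\bmod p$ for $0\le j<r$, the inner product modulo $p$ is preserved. The new dimension is $N=(n+1)r$.

Up to an error of $2^{-\Omega(n)}$ per example, LWE samples now give uniform Boolean examples for the target with weights $w$. Uniform pairs give independent, nearly balanced labels. A learner running in time $\operatorname{poly}(N,p)$, tested on one fresh example, would distinguish the two cases with advantage $0.31-o(1)$. This contradicts Assumption 2.3.

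The integer $\langle w,x\rangle$ lies in $\{0,\dots,Np\}$. Every Boolean function of it is a linear combination of the thresholds $1[\langle w,x\rangle\ge j]$, $0\le j\le Np$, with coefficients in $\{-1,0,1\}$. This proves the statement about networks. ∎
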